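# INTERVAL BOUNDS FOR DEEP EQUILIBRIUM MODELS ARE EXPONENTIALLY STRONGER WITHOUT UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The IBP-MonDEQ of Wei & Kolter (2022) certifies an equilibrium layer by solving a second fixed-point equation for interval bounds. Its weights are restricted so that this equation has exactly one solution. We ask what that uniqueness costs. For an ordinary monotone equilibrium layer (MonDEQ), every ordered solution gives valid bounds, and we show that the tightest one can be computed from the clean equilibrium in strongly polynomial time. Our main result is that this freedom can save an exponential number of neurons. We give a classification task in dimension $d$ on which a MonDEQ with $2d$ neurons has 100% certified accuracy at any chosen radius below the optimal one. Already at half the optimal radius, explicit networks and IBP-MonDEQs certify at most $50\%+o(1)$, unless their size, precision or inverse stability margin is at least $2^{d^{1/6-o(1)}}$.

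## 1 INTRODUCTION

Deep equilibrium layers (Bai et al., 2019) define their output by an equation $z=\sigma(Wz+v)$, where we take $\sigma$ to be the ReLU. MonDEQs (Winston & Kolter, 2020) make the output unique by keeping $I-W$ positive definite. To certify the robustness of such layers, Wei & Kolter (2022) adapt interval bound propagation (IBP) (Mirman et al., 2018; Gowal et al., 2018). Given bounds $\underline v\le v\le\bar v$, they solve the *interval equation*

$$\bar z=\sigma(W_+\bar z+W_-\underline z+\bar v),\qquad \underline z=\sigma(W_+\underline z+W_-\bar z+\underline v),\tag{1.1}$$

where $W_+=\max\{W,0\}$ and $W_-=\min\{W,0\}$. They observe that the solver can diverge for a MonDEQ. They therefore introduce the IBP-MonDEQ, for which (1.1) always has a unique solution.

There are thus two uniqueness requirements, and they have different purposes. The layer needs a unique equilibrium in order to define a function. A certificate only needs to be valid, and a verifier with several valid certificates can choose the best. This paper asks whether that choice matters: **does requiring a unique solution of (1.1) restrict what a small model can certify?**

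One might expect that it does not. Giving up uniqueness admits weights that amplify interval widths, which is what certified training tries to avoid. IBP-MonDEQs also already contain every explicit network.

We show that the restriction can be exponentially costly. When (1.1) is always uniquely solvable, its solution is a monotone function of the interval endpoints, even when the endpoints are in the wrong order. The certificate then inherits the limitations of monotone circuits. The tightest solution for a MonDEQ is instead grown from the clean equilibrium, and it escapes these limitations.

Our contributions are the following. 1) We determine exactly which $W$ guarantee existence, and which guarantee uniqueness, of ordered solutions to (1.1). 2) We give an exact algorithm for the tightest solution that needs no contraction assumption. 3) We prove an exponential separation in certified accuracy between MonDEQs and IBP-MonDEQs, with both certified through the same equation.

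## 2 BACKGROUND

**Equilibrium models.** A *model* with $h$ neurons and input $x\in\mathbb R^d$ is given by

$$z=\sigma(Wz+Ux+b),\qquad F(x)=c^\top z+c_0.\tag{2.1}$$

It predicts the sign of $F$. It is *well posed* if there is exactly one equilibrium $z^\star(x)$ for every $x$. It is a *MonDEQ* with stability margin $m>0$ if $z^\top(I-W)z\ge m\|z\|_2^2$ for all $z$. MonDEQs are well posed (Winston & Kolter, 2020).

A stack of layers is a model with block triangular $W$, and an explicit network has strictly triangular $W$. Vector inequalities and $|W|$ are entrywise, and $\rho$ denotes the spectral radius.

**Interval bounds.** For input endpoints $\bar x,\underline x$, set

$$\bar v=U_+\bar x+U_-\underline x+b,\qquad \underline v=U_+\underline x+U_-\bar x+b.$$

A solution of (1.1) is *ordered* if $\underline z\le\bar z$, and we then identify it with the box $[\underline z,\bar z]$. The output bounds are

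$$\bar F=c_+^\top\bar z+c_-^\top\underline z+c_0,\qquad \underline F=c_+^\top\underline z+c_-^\top\bar z+c_0.$$

To certify a point $x^0$ at radius $\epsilon$, take $\bar x=x^0+\epsilon\mathbf 1$ and $\underline x=x^0-\epsilon\mathbf 1$. An ordered solution *certifies $x^0$ with margin $\gamma>0$* if $\underline F\ge\gamma$ for a positive label, or $\bar F\le-\gamma$ for a negative label.

Let $\Phi$ denote the right side of (1.1). It maps boxes to boxes and preserves inclusion. Moreover, $\Phi(Z)$ contains $\sigma(Wz+v)$ whenever $z\in Z$ and $\underline v\le v\le\bar v$. We call a box $Z$ *invariant* if $\Phi(Z)\subseteq Z$.

**IBP-MonDEQs.** The largest class in Wei & Kolter (2022, Theorem 3.3) consists of those $W$ for which $\Lambda(I-|W|)$ is positive definite for some positive diagonal $\Lambda$. By the theory of M-matrices (Plemmons, 1977), this is equivalent to $\rho(|W|)<1$. Their implementation enforces $\rho(|W|)\le1-m$ with stability margin $m=0.1$ or $m=0.5$.

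For such $W$, equation (1.1) has a unique solution in $\mathbb R^{2h}$ for all $\bar v,\underline v$, ordered or not. Indeed, if the upper and lower halves of two arguments differ entrywise by at most $w$, their images under $\Phi$ differ by at most $|W|w$. Hence $T$ iterations from zero leave an error of at most

$$\max\{\|\bar v\|_\infty,\|\underline v\|_\infty\}\sum_{j\ge T}\big\||W|^j\big\|_\infty.\tag{2.2}$$

**Monotone real circuits.** These are acyclic circuits built from inputs and constants, in which each gate applies an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$ (Pudlák, 1997; Haken & Cook, 1999).

## 3 CERTIFYING ROBUSTNESS WITH THE TIGHTEST SOLUTION

Section 3.1 describes the solutions of (1.1). Sections 3.2 and 3.3 state and prove the separation, and Section 3.4 considers general well-posed models. Deferred proofs are in Section A.

### 3.1 SOLUTIONS OF THE INTERVAL EQUATION

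Existence, uniqueness and validity depend on three different conditions.

**Theorem 3.1.**

*(a) Equation (1.1) has an ordered solution for all $\underline v\le\bar v$ if and only if $\rho(W_+)<1$.*

*(b) It has exactly one ordered solution for all $\underline v\le\bar v$ if and only if $\rho(|W|)<1$.*

*(c) In a well-posed model, every invariant box contains $z^\star(x)$ for all $x\in[\underline x,\bar x]$. If an invariant box exists, then iterating $\Phi$ from any such $\{z^\star(x)\}$ converges to an ordered solution contained in every invariant box.*

We call the limit in (c) the *tightest solution*. Part (b) says that no parameterization guaranteeing uniqueness can be larger than the IBP-MonDEQ class.

Outside this class, the iteration in (c) may be arbitrarily slow or may diverge. Its outcome can nevertheless be computed exactly.

**Theorem 3.2.** *Given a well-posed model, an input box, and $z^\star(x)$ for one $x$ in that box, one can compute the tightest solution, or decide that no ordered solution exists, in $O(h^5+hd)$ arithmetic operations. For rational data, all intermediate numbers have polynomial bit length.*

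### 3.2 THE COST OF UNIQUENESS

Let $V$ and $E$ be the vertices and edges of the complete bipartite graph $K_{n,n}$, with $n\ge3$. Inputs have one coordinate for each edge and each vertex, so $d=n^2+2n$. There is a positive point $x^M$ for each perfect matching $M$, and a negative point $x^C$ for each set $C\subset V$ of size $n-1$.

| Point | Coordinate of edge $e$ | Coordinate of vertex $u$ |
|---|---|---|
| $x^M$ | $+1$ if $e\in M$, otherwise $-1$ | $0$ |
| $x^C$ | $0$ if $e$ meets $C$, otherwise $-1$ | $+1$ if $u\in C$, otherwise $-1$ |

Some edge of $M$ always avoids $C$, so $\|x^M-x^C\|_\infty=2$. Robust classification of all points is therefore possible exactly when $\epsilon<1$. To measure accuracy, we choose a class by a fair coin and then a uniform point in that class.

**Theorem 3.3.**

*(a) For every $\epsilon\in(0,1)$ there is a MonDEQ with $2d$ neurons, stability margin $1/2$ and parameters of magnitude $O(n/(1-\epsilon))$, whose tightest solution certifies every data point at radius $\epsilon$ with margin $n-1$. This solution has $\bar F=\underline F$, and one application of $\Phi$ to the clean equilibrium reaches it.*

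*(b) Fix $\alpha\in(0,1/3)$, and let $m,\gamma\in(0,1]$ and $B\ge1$. Consider a model with $h$ neurons, $\rho(|W|)\le1-m$, and parameters of magnitude at most $B$. If*

$$\max\{h,\ 1/m,\ \log(B/\gamma)\}\le 2^{n^\alpha},\tag{3.1}$$

*then its accuracy certified with margin $\gamma$ at any radius $\epsilon\ge1/2$ is at most $1/2+o(1)$, uniformly over such models. For explicit networks, $h\le2^{n^\alpha}$ suffices, with arbitrary real weights and any positive margin.*

Thus the models in (b) do essentially no better than a constant classifier.

For rational parameters, the condition on $B/\gamma$ can be replaced by a bound of $2^{n^\alpha}$ on their bit length. Indeed, at $\epsilon=1/2$ the bounds solve a nonsingular rational linear system. Cramer's rule bounds the bit length of every positive margin polynomially, and we apply (b) with a slightly larger $\alpha$.

The radius $1/2$ is sharp. For $\epsilon<1/2$ and any vertex $u$, IBP certifies all points for the two-neuron network

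$$F(x)=\tfrac12(\tfrac12-\epsilon)-\sigma(x_u-\tfrac12)-\sigma(-x_u-\tfrac12).$$

### 3.3 PROOF OF THEOREM 3.3

*Proof of (a).* Define $K\in\mathbb R^{E\times V}$ and a skew-symmetric matrix $J$ by

$$K_{eu}=4-(4n-2)\,\mathbb 1[u\in e],\qquad J=\begin{bmatrix}0&K\\-K^\top&0\end{bmatrix}.$$

The model has neurons $t,s\in\mathbb R^d$, with

$$t=\sigma\Big(2n\mathbf 1-\frac{4n}{1-\epsilon}x\Big),\qquad s=\sigma(Js-t+\mathbf 1),\qquad F=\sum_{e\in E}s_e-\sum_{u\in V}s_u.\tag{3.2}$$

For $z=(t,s)$ we have $z^\top(I-W)z=\|t\|_2^2+\|s\|_2^2+s^\top t\ge\frac12\|z\|_2^2$. So this is a MonDEQ with stability margin $1/2$.

Let $x^0$ be a data point, and let $A$ be its set of $+1$ coordinates, so that $A=M$ or $A=C$. Write $\mathbf 1_A$ for the indicator vector. The vector $J\mathbf 1_M$ is $0$ on edges and $-2$ on vertices. The vector $J\mathbf 1_C$ is $0$ on vertices and equals $4(n-1)-(4n-2)|e\cap C|$ on an edge $e$. The following bounds therefore hold throughout the input box.

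| $x^0_i$ | $t_i$ | $(J\mathbf 1_A)_i$ | $(J\mathbf 1_A-t+\mathbf 1)_i$ |
|---|---|---|---|
| $+1$ | $0$ | $0$ | $1$ |
| $0$ | $\ge0$ | $\le-2$ | $\le-1$ |
| $-1$ | $\ge6n$ | $\le4n-4$ | $\le-1$ |

Let $Z$ be the box in which each $t_i$ has its exact range and $s$ is the single point $\mathbf 1_A$. Interval multiplication is exact on a point, so the table gives $\Phi(Z)=Z$. It also shows that the clean equilibrium has $s=\mathbf 1_A$ and that $\Phi(\{z^\star(x^0)\})=Z$. Hence $Z$ is the tightest solution. Both output bounds equal $n$ at $x^M$, and both equal $-(n-1)$ at $x^C$. $\square$

The construction needs neither exact tuning of the weights nor a failure of existence.

**Perturbed weights.** Enlarge $Z$ as follows. For $i\in A$, allow $|s_i-1|\le1/(16n^2)$. For $i\notin A$, widen the interval of $t_i$ by $1/4$ on each side, truncating at zero. The pre-activation of $s_i$ is still $1$ for $i\in A$, because $J_{AA}=0$, and it is at most $-1/2$ elsewhere. All pre-activation inequalities needed for invariance are now strict. By Theorem 3.1(c), every model in a neighborhood of (3.2) certifies all data points.

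**Existence for every input.** Let $\beta$ equal $n-1$ on edges and $n$ on vertices. Replace $J$ by $J-\beta\beta^\top$, and add $n(n-1)\beta$ to the bias of $s$. Since $\beta^\top\mathbf 1_A=n(n-1)$, the box $Z$ is still the tightest solution, and the stability margin does not decrease. Since $|K_{eu}|\le n(n-1)$, we now have $W_+=0$. By Theorem 3.1(a), this variant has an ordered solution for every input box, so it gives up only uniqueness.

For (b), we first turn certificates into a circuit on graphs $G\subseteq E$, given by their edge indicators.

**Lemma 3.4.** *Let $\rho(|W|)\le1-m$, let all parameters have magnitude at most $B$, and let $\epsilon\ge1/2$. There is a monotone real circuit $g$ with $O(hd+h^2T)$ gates, where $T=O\big(\frac hm\log\frac{hdB}{m\gamma}\big)$, such that:*

1. *$g(M)>0$ whenever $x^M$ is certified with margin $\gamma$;*
2. *$g(G)<0$ whenever $x^C$ is certified with margin $\gamma$ and every edge of $G$ meets $C$.*

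*For explicit networks one can take $T=h$.*

*Proof.* In the variables $(\bar z,-\underline z)$, the map $\Phi$ uses only constants, nonnegative linear combinations, $\max\{\cdot,0\}$ and $\min\{\cdot,0\}$. Its iterates from zero converge for arbitrary endpoints. Hence $\bar F(\bar x,\underline x)$ is defined on all of $\mathbb R^{2d}$, is nondecreasing in $\bar x$, and is nonincreasing in $\underline x$. Exchanging the endpoints exchanges the two equations in (1.1), so uniqueness gives

$$\bar F(\underline x,\bar x)=\underline F(\bar x,\underline x).\tag{3.3}$$

Define vectors $\xi(G)$ and $\zeta$ by

$$\xi(G)_e=\mathbb 1[e\in G]-\tfrac12,\qquad \xi(G)_u=-\tfrac12,\qquad \zeta_e=-\tfrac12,\qquad \zeta_u=\tfrac12.$$

We have $\xi(M)\ge x^M-\epsilon\mathbf 1$ and $\zeta\le x^M+\epsilon\mathbf 1$. If $x^M$ is certified, then monotonicity and (3.3) give

$$\bar F(\xi(M),\zeta)\ge\bar F(x^M-\epsilon\mathbf 1,\,x^M+\epsilon\mathbf 1)\ge\gamma.$$

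If every edge of $G$ meets $C$, then $\xi(G)\le x^C+\epsilon\mathbf 1$ and $\zeta\ge x^C-\epsilon\mathbf 1$. Certification of $x^C$ then gives $\bar F(\xi(G),\zeta)\le-\gamma$.

Let $g(G)$ be the approximation of $\bar F(\xi(G),\zeta)$ obtained by $T$ iterations from zero. It is a monotone real circuit of the stated size. For explicit networks $|W|^h=0$, so $T=h$ is exact.

In general, put $W'=|W|/(1-m/2)$, so that $\rho(W')\le1-m/2$. The matrix $I-W'$ has entries of magnitude at most $3B$ and determinant of magnitude at least $(m/2)^h$. Since $0\le(W')^j\le(I-W')^{-1}$, Cramer's rule gives

$$\big\||W|^j\big\|_\infty\le(1-m/2)^j(6hB/m)^h.$$

By (2.2), the error of $g$ is at most $hB\cdot dB\cdot\frac2m(1-m/2)^T(6hB/m)^h$. This is less than $\gamma$ for the stated $T$. $\square$

For $Y\subseteq V$, let $G_Y$ consist of the edges with exactly one endpoint in $Y$. The next lemma carries the matching lower bound of Cavalar et al. (2025) over to real gates.

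**Lemma 3.5.** *Fix $\alpha\in(0,1/3)$. Let $M$ be a uniform perfect matching and $Y$ a uniform subset of $V$. For every monotone real circuit $g$ with $O(2^{5n^\alpha})$ gates, there is a number $\theta$ such that, uniformly in $g$,*

$$\Pr[g(M)>\theta]=o(1)\qquad\text{and}\qquad\Pr[g(G_Y)<\theta]=o(1).$$

*Proof of Theorem 3.3(b).* Under either hypothesis, the circuit from Lemma 3.4 has $O(2^{5n^\alpha})$ gates. Take $\theta$ from Lemma 3.5. If $\theta\le0$, the certified fraction of positive points is at most $\Pr[g(M)>0]=o(1)$.

Suppose that $\theta>0$. Condition on $|Y|\ne n$, an event of probability at least $1/2$. Take the smaller of $Y$ and $V\setminus Y$, and extend it uniformly at random to a set $C$ of size $n-1$. This procedure is invariant under all permutations of $V$, so $C$ is uniform. Every edge of $G_Y$ meets $C$. Hence the certified fraction of negative points is at most $2\Pr[g(G_Y)<0]=o(1)$. $\square$

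### 3.4 EXPRESSIVITY OF WELL-POSED MODELS

If we require only well-posedness, any exact denoiser can be given exact interval bounds with linear overhead.

**Proposition 3.6.** *Let $D:\mathbb R^d\to\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R$ be explicit networks with $N$ neurons in total. Suppose that $D(x)=a$ whenever $D(a)=a$ and $\|x-a\|_\infty\le\epsilon$. Then a well-posed model with $O(N+d)$ neurons computes $f\circ D$, and its tightest solution has $\bar F=\underline F=f(a)$ on the radius-$\epsilon$ box around every fixed point $a$ of $D$.*

Here well-posedness rests on the hypothesis about $D$, which may be hard to check. In Theorem 3.3(a), the verifier can read it off the weights.

## 4 ADDITIONAL RELATED WORKS

**Certifying implicit layers.** El Ghaoui et al. (2021) use $\rho(|W|)<1$ as a well-posedness condition. Jafarpour et al. (2021) certify implicit networks through a closely related doubled system, again made uniquely solvable by contraction. Closest to our choice of certificate, Müller et al. (2023) verify MonDEQs by iterating sets until a containment test succeeds, using zonotopes for precision. The Brouwer argument in Theorem 3.1(c) is classical in validated numerics (Rump, 2010). We know of no earlier result showing that the choice among interval solutions changes the model size needed for certification.

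The algorithm in Theorem 3.2 follows the principle that each constraint switches only once. This principle also underlies algorithms for financial clearing (Eisenberg & Noe, 2001), including the computation of least clearing states (Besting et al., 2026).

**Limits of IBP.** IBP on explicit networks is universal if size is unrestricted (Baader et al., 2020), although it cannot be exact on all boxes in general (Mirman et al., 2022). Lemma 3.4 is an interval analogue of the reduction from hazard-free to monotone circuits by Ikenmeyer et al. (2019).

The distributions and the matching sunflower lemma behind Lemma 3.5 are due to Cavalar et al. (2025), building on Razborov (1985). Our treatment of real gates follows Pudlák (1997). Oliveira & Pudlák (2019) use matching to separate monotone linear programs from monotone real circuits. Construction (3.2) makes the same duality available to plain interval arithmetic.

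## 5 CONCLUSION

A unique solution of the interval equation is needed neither for validity nor for polynomial-time certification, and requiring it can cost exponentially many neurons. Interval certification of an equilibrium layer can thus be much stronger than IBP on any unrolled network of comparable size.

Two questions remain. Our lower bound does not cover IBP-MonDEQs with exponentially small stability margin or exponential precision, and we do not know whether these exceptions are necessary. Our task is also synthetic, and we have not tested whether training against the tightest solution helps on natural data.

## REFERENCES

- Alweiss, Lovett, Wu, Zhang. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- Baader, Mirman, Vechev. Universal approximation with certified networks. *ICLR*, 2020.
- Bai, Kolter, Koltun. Deep equilibrium models. *NeurIPS*, 2019.
- Bell, Chueluecha, Warnke. Note on sunflowers. *Discrete Math.*, 2021.
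- Besting, Hoefer, Huth. Computing Tarski fixed points in financial networks. 2026.
- Cavalar, Göös, Riazanov, Sofronova, Sokolov. Monotone circuit complexity of matching. Preprint, 2025.
- Eisenberg, Noe. Systemic risk in financial systems. *Management Science*, 2001.
- El Ghaoui, Gu, Travacca, Askari, Tsai. Implicit deep learning. *SIAM J. Math. Data Sci.*, 2021.
- Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. Preprint, 2018.
- Haken, Cook. An exponential lower bound for the size of monotone real circuits. *JCSS*, 1999.
- Ikenmeyer et al. On the complexity of hazard-free circuits. *J. ACM*, 2019.
- Jafarpour, Abate, Davydov, Bullo, Coogan. Robustness certificates for implicit neural networks: a mixed monotone contractive approach. arXiv:2112.05310, 2021.
- Mirman, Baader, Vechev. The fundamental limits of neural networks for interval certified robustness. *TMLR*, 2022.
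- Mirman, Gehr, Vechev. Differentiable abstract interpretation for provably robust neural networks. *ICML*, 2018.
- Müller, Fischer, Staab, Vechev. Abstract interpretation of fixpoint iterators with applications to neural networks. *PLDI*, 2023.
- Oliveira, Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory*, 2019.
- Plemmons. M-matrix characterizations I. *Linear Algebra Appl.*, 1977.
- Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 1997.
- Rao. Coding for sunflowers. *Discrete Analysis*, 2020.
- Razborov. Lower bounds on monotone complexity of the logical permanent. *Math. Notes*, 1985.
- Rump. Verification methods: rigorous results using floating-point arithmetic. *Acta Numerica*, 2010.
- Wei, Kolter. Certified robustness for deep equilibrium models via interval bound propagation. *ICLR*, 2022.
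- Winston, Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

## A MISSING PROOFS IN SECTION 3

*Proof of Theorem 3.1.* (a) Suppose that $\rho(W_+)<1$. Then the box

$$Z_{\rm out}=\big[0,\ (I-W_+)^{-1}(\sigma(\bar v)+2\cdot\mathbf 1)\big]$$

is invariant. Its iterates are nested nonempty boxes, so they converge to an ordered solution.

Conversely, take an ordered solution for $\underline v=0$ and $\bar v=\mathbf 1$. We use the fact that if $A\ge0$, $w\ge0$ and $w\ge Aw+\mathbf 1$, then $\rho(A)<1$. Put $w=\bar z-\underline z$, and suppose that $S=\{i:\underline z_i>0\}$ is nonempty. Both ReLUs are active on $S$, so $w_S\ge|W|_{SS}w_S+\mathbf 1$, and hence $\rho(|W|_{SS})<1$. But we also have $\underline z_S\le|W|_{SS}\underline z_S$, which forces $\underline z_S=0$, a contradiction. Thus $\underline z=0$ and $\bar z=W_+\bar z+\mathbf 1$, giving $\rho(W_+)<1$.

(b) Sufficiency follows from (a), the inequality $\rho(W_+)\le\rho(|W|)$, and Section 2. For necessity, by (a) it is enough to find two ordered solutions when $\rho(W_+)<1\le\lambda:=\rho(|W|)$.

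Take $\bar v=\underline v=(I-W)\mathbf 1$, so that $\{\mathbf 1\}$ is a solution. By Perron–Frobenius there is a nonzero $w$ with $0\le w\le\mathbf 1$ and $|W|w=\lambda w$. The box $Z=[\mathbf 1-w,\mathbf 1+w]$ satisfies

$$\Phi(Z)=[\sigma(\mathbf 1-\lambda w),\ \mathbf 1+\lambda w]\supseteq Z.$$

Its iterates increase inside $Z_{\rm out}$, so they converge to a second ordered solution.

(c) The map $z\mapsto\sigma(Wz+Ux+b)$ sends an invariant box into itself. By Brouwer's theorem the box contains an equilibrium, which must be $z^\star(x)$. Since $\{z^\star(x)\}\subseteq\Phi(\{z^\star(x)\})$, the iterates increase, and they stay inside every invariant box. They therefore converge, and the limit is a solution by continuity. $\square$

*Proof of Theorem 3.2.* In the variables $y=(\bar z,-\underline z)$ we have $\Phi(y)=\psi(Qy+q)$, where

$$Q=\begin{bmatrix}W_+&-W_-\\-W_-&W_+\end{bmatrix}\ge0,\qquad q=\begin{bmatrix}\bar v\\-\underline v\end{bmatrix},$$

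and each $\psi_i$ is $\max\{\cdot,0\}$ or $\min\{\cdot,0\}$. By Theorem 3.1(c), the ordered solutions are exactly the fixed points above $y^0=(z^\star(x),-z^\star(x))$. Starting from $y^0$, we increase $y$ while maintaining two properties: the residual $r=\Phi(y)-y$ is nonnegative, and $y$ lies below every ordered solution. When $r=0$, the vector $y$ is the tightest solution.

**One round.** Let $p=Qy+q$ and $\mathcal I=\{i:p_i<0\}$. Obtain $A\ge0$ by multiplying row $i$ of $Q$ by the right derivative of $\psi_i$ at $p_i$. Call a vector $a\ge0$ *admissible* if $(p+Qa)_i\le0$ for all $i\in\mathcal I$. No kink is crossed by such a step, so

$$\Phi(y+a)=y+r+Aa.\tag{A.1}$$

Choose $j$ with $r_j>0$, and let $e_j$ be the corresponding unit vector. Let $S$ be the set of indices reachable from $j$, including $j$, where there is an arc $l\to i$ if $A_{il}>0$. Gaussian elimination gives a nonzero $\delta\ge0$, supported on $S$, of one of two kinds.

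1. Suppose that all leading principal minors of $I-A_{SS}$ are positive. Then its inverse is nonnegative (Plemmons, 1977). No arc leaves $S$, so we can solve $\delta-A\delta=e_j$.
2. Otherwise, let $l$ be the index at which the first nonpositive minor occurs, and let $L$ be the set of preceding indices. Put $\delta_l=1$ and $\delta_L=(I-A_{LL})^{-1}A_{Ll}$, with zeros elsewhere. Then $(A\delta)_L=\delta_L$. The Schur complement $1-(A\delta)_l$ is nonpositive, so $A\delta\ge\delta$.

Replace $y$ by $y+\tau\delta$, where $\tau$ is maximal subject to admissibility and, in the first case, to $\tau\le r_j$. If $\tau$ is unbounded, report that there is no ordered solution. By (A.1), the new residual is $r+\tau(A\delta-\delta)\ge0$.

**No solution is overtaken.** Let $y'\ge y$ be a fixed point. We claim that $y'\ge y+a$ for every admissible $a$ that is supported on $S$ and satisfies

$$a\le r_je_j+Aa.\tag{A.2}$$

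This covers both kinds of step, and it justifies the report when $\tau$ is unbounded.

A small positive multiple of $\sum_{l=0}^{2h}A^le_j$ satisfies the same conditions and has support exactly $S$. By taking convex combinations and a limit, we may therefore assume that $a$ is positive on $S$.

Put $a'=\min\{a,y'-y\}$ and $\lambda=\min_{i\in S}a'_i/a_i$, and suppose that $\lambda<1$. The vector $a'$ is admissible, so monotonicity and (A.1) give $y'-y\ge r+Aa'$. At any index $i$ attaining the minimum,

$$\lambda a_i=(y'-y)_i\ge r_i+(Aa')_i\ge r_i+\lambda(Aa)_i\ge(1-\lambda)r_i+\lambda a_i.$$

Equality holds throughout. Hence $r_i=0$, and every predecessor of $i$ in $S$ also attains the minimum. Following a path back to $j$ gives $r_j=0$, a contradiction. This proves the claim.

**Running time.** The set $\mathcal I$ never grows. Each round either removes an index from it, or sets one positive residual to zero and leaves the others unchanged. There are thus $O(h^2)$ rounds of $O(h^3)$ operations each.

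The entries of $\delta$ are ratios of minors of $I-A$, and $\tau$ is either $r_j$ or some $-p_i/(Q\delta)_i$. So each round applies to $y$ an affine map whose coefficients have polynomial bit length. The same holds for a composition of $O(h^2)$ such maps. $\square$

For Lemma 3.5 we use the following published result.

**Robust sunflower lemma** (Alweiss et al., 2021; with this bound, Rao, 2020; Bell et al., 2021). *There is a constant $C_0$ with the following property. Let $s\ge2$ and $0<\eta\le1/2$, and let $\mathcal S$ be a family of at least $(C_0\log(s/\eta))^s$ sets of size $s$. Then there is a set $X$ with $|X|<s$ such that, for a uniform subset $H$ of the ground set, with probability at least $1-\eta$ some $S\in\mathcal S$ satisfies $X\subseteq S\subseteq X\cup H$.*

Set

$$k=\lceil6n^\alpha\rceil,\qquad \eta=n^{-6k},\qquad \kappa=2\mathrm ek\,(C_0\log(4k/\eta))^2.$$

Then $\kappa=O(k^3\log^2n)=o(n)$. We take $n$ large enough that $\kappa\le n/4$ and $2k\le n/2$. Let $\mathcal M_\ell$ be the set of matchings with at most $\ell$ edges, including the empty one.

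**Lemma A.1** (Cavalar et al., 2025). *Let $1\le\ell\le2k$, and let $\mathcal P$ be a family of at least $\kappa^\ell$ matchings of size $\ell$. There is a matching $R$ with $|R|<\ell$ such that, with probability at least $1-\eta$, some $P\in\mathcal P$ satisfies $R\subseteq P\subseteq R\cup G_Y$.*

*Proof.* Give the vertices independent uniform labels in $\{1,\dots,\ell\}$. Call a matching *aligned* if the endpoints of each edge share a label and different edges have different labels. This has probability $\ell!/\ell^{2\ell}\ge(\mathrm e\ell)^{-\ell}$. We can therefore fix a labeling for which at least $(C_0\log(4k/\eta))^{2\ell}$ members of $\mathcal P$ are aligned.

An aligned matching is determined by its vertex set. Apply the robust sunflower lemma to these vertex sets to obtain $X$. The set $X$ lies inside one of them, so it has at most two vertices of each label. Let $R$ consist of the edges joining two vertices of $X$ with the same label. Then $|R|<\ell$, and $R$ is contained in every aligned matching that covers $X$.

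Define a set $H\subseteq V\setminus X$ as follows. If the label of $u$ occurs on exactly one vertex $u'\in X$, put $u$ in $H$ when exactly one of $u,u'$ lies in $Y$. Otherwise, put a left vertex in $H$ when it lies in $Y$, and a right vertex in $H$ when it does not. Given $Y\cap X$, the set $H$ is a uniform subset of $V\setminus X$. If an aligned matching $P$ covers $X$ and has all its other vertices in $H$, then $P\setminus R\subseteq G_Y$. Such a $P$ exists with probability at least $1-\eta$. $\square$

*Proof of Lemma 3.5.* Call a function on graphs *local* if it has the form

$$G\mapsto\max\{w(P):P\in\mathcal M_k,\ P\subseteq G\}\tag{A.3}$$

for some real weights $w$. Local functions are monotone, and inputs and constants are local. We replace the gates, in order, by local functions. Suppose that a gate $\phi$ has local arguments $f_1,f_2$, and put $f=\phi(f_1,f_2)$.

**The replacement.** List the values of $f$ on $\mathcal M_{2k}$ as $\theta_1>\theta_2>\cdots$. We grow a family $\mathcal A\subseteq\mathcal M_{2k}$, initially empty. In stage $j$, first insert all remaining $P$ with $f(P)=\theta_j$. Then, for as long as possible, insert some $R\in\mathcal M_{2k}\setminus\mathcal A$ satisfying

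$$\Pr[R\cup G_Y\text{ contains a member of }\mathcal A]\ge1-\eta.\tag{A.4}$$

Give weight $w(P)=\theta_j$ to each matching $P$ inserted in stage $j$. Then $w\ge f$ on $\mathcal M_{2k}$. Let $\tilde f$ be the local function (A.3) with these weights.

**Error on cuts.** Each matching is inserted once, and $|\mathcal M_{2k}|\le(n^2+1)^{2k}\le n^{5k}$. So, except with probability $n^{5k}\eta\le2^{-k}$, the event in (A.4) occurs for every insertion made by that rule.

In that case, $P\subseteq G_Y$ implies $w(P)\le f(G_Y)$, by induction on the order of insertion. For the first rule this follows from monotonicity of $f$. For the second, $G_Y=P\cup G_Y$ contains a matching inserted earlier, whose weight is at least $w(P)$. Therefore

$$\Pr[\tilde f(G_Y)>f(G_Y)]\le2^{-k}.\tag{A.5}$$

**Error on matchings.** Call $P\in\mathcal M_{2k}$ *critical* if each of its proper subsets has strictly smaller weight. We claim that there are fewer than $\kappa^\ell$ critical matchings of each size $\ell\ge1$.

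Otherwise, apply Lemma A.1 to them and obtain $R$. Among those that contain $R$, choose $P$ of least weight, say $\theta_j$. All of those containing $R$ belong to $\mathcal A$ at the end of stage $j$. Then $R$ satisfies (A.4), so it belongs to $\mathcal A$ as well. Hence $w(R)\ge w(P)$, contradicting criticality.

A fixed matching of size $\ell\le2k$ lies in $M$ with probability $(n-\ell)!/n!\le(2/n)^\ell$. Thus

$$\Pr[M\text{ contains a critical matching of size }\ell]\le(2\kappa/n)^\ell.\tag{A.6}$$

Since $f_1$ and $f_2$ are local, we have $f(M)=f(P)\le w(P)$ for some $P\subseteq M$ with $|P|\le2k$. Among the subsets of $M$ of size at most $2k$, an inclusion-minimal maximizer of $w$ is critical. If $\tilde f(M)<f(M)$, this maximizer has more than $k$ edges. Summing (A.6) over $\ell>k$ gives

$$\Pr[\tilde f(M)<f(M)]\le2^{-k}.\tag{A.7}$$

**The output.** We may assume that the output of the circuit is a gate. Let $\tilde g$ be its replacement, let $w$ be its weights, and put $\theta=w(\emptyset)$. The circuit has $o(2^k)$ gates. By (A.5), (A.7) and monotonicity of the gates, each of the inequalities

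$$g(M)\le\tilde g(M),\qquad g(G_Y)\ge\tilde g(G_Y)$$

holds with probability $1-o(1)$. We always have $\tilde g(G_Y)\ge\theta$. If $\tilde g(M)>\theta$, then $M$ contains a nonempty critical matching. By (A.6), this has probability at most $4\kappa/n=o(1)$. $\square$

*Proof of Proposition 3.6.* We store a vector $w=w^+-w^-$ in $2d$ neurons. Acyclic neurons compute $D(x)$, $D(w)$, $f(w)$ and

$$\nu=\|D(w)-w\|_1+\sum_i\big[\sigma(x_i-w_i-\epsilon)+\sigma(w_i-x_i-\epsilon)\big].$$

With $\xi=D(x)-w$, add the neurons

$$p_i=\sigma(\nu-\sigma(\nu-\xi_i)),\qquad q_i=\sigma(\nu-\sigma(\nu+\xi_i)).$$

Close the loop by setting $w^\pm=\sigma(\pm(w+p-q))$, and output $f(w)$.

The vector $p-q$ is $\xi$ clipped to $[-\nu,\nu]$. At an equilibrium it vanishes, so $\xi=0$ or $\nu=0$. By the hypothesis on $D$, the second alternative also gives $w=D(x)$. Conversely, $w=D(x)$ determines all the neurons and gives an equilibrium. So the model is well posed and computes $f\circ D$.

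On the box around a fixed point $a$, give $w^\pm$ the point intervals $\sigma(\pm a)$, and propagate intervals through the acyclic neurons. Those depending only on $w$ receive point intervals, and $\nu$ receives $\{0\}$. The inner ReLUs in $p_i$ and $q_i$ have nonnegative lower bounds, so $p_i$ and $q_i$ receive $\{0\}$, however wide the interval of $\xi_i$ is. The intervals of $w^\pm$ are therefore reproduced. This is an ordered solution with $\bar F=\underline F=f(a)$, and the tightest solution lies inside it. $\square$
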